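# Two Agents Suffice: Constant Visibility and a Sharp Horizon Threshold in Dilute Locally Interdependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for Locally Interdependent Multi-Agent MDPs need a visibility radius longer than the effective horizon $H=1/(1-\gamma)$. Communication groups are then large, and planning is exponential in their size. In practice, collision avoidance is often solved for two agents and deployed at short range. We prove that this practice is asymptotically as good as centralized control for noisy, heterogeneous agents navigating $\mathbb Z^d$, $d\ge2$, at low density $\rho$. With constant visibility and any number of agents, two-agent planning loses $\tilde O(\rho^2\sqrt H)$ per agent and step, against a collision cost of order $\rho$. The guarantee holds up to $H=\rho^{-2}/\mathrm{polylog}(1/\rho)$, a horizon over which each agent can have nearly $1/\rho$ encounters. As a consequence, the expected optimal value is a sum of one-agent and two-agent terms, to the same accuracy. We also show that the threshold $\rho^{-2}$ is sharp: beyond it, forming lanes beats two-agent planning by an unbounded factor.

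## 1 Introduction

A common way to build a collision avoidance system for a fleet is to solve the problem for two vehicles and reuse the solution whenever vehicles come close [6, 7]. This needs only short-range sensing and scales to any fleet. It is regarded as a heuristic, because every maneuver changes whom a vehicle will meet later, and a central planner could exploit that.

The Locally Interdependent Multi-Agent MDP of DeWeese and Qu [1] is a natural model in which to judge this heuristic. Agents move at bounded speed, interact within distance $\mathcal R$, and coordinate in groups linked by a visibility radius $\mathcal V$. The policies of [1] have a loss that decays like $\gamma^{\mathcal V/2}$, and this rate is optimal in the worst case. However, the bound is informative only when $\mathcal V$ exceeds $H$, and over long horizons the groups then contain nearly everyone. DeWeese and Qu suggest that sparse agents could be handled by planning only for small groups [1, Section 5.1], and they study long horizons at fixed visibility by simulation. This leads to the question:

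*With a fixed visibility and a long horizon, when is planning for two agents at a time as good as planning for all of them?*

We answer it, up to logarithmic factors, for noisy cooperative navigation in open space.

### 1.1 Contributions

At density $\rho$, each agent meets another at rate $O(\rho)$. Our results are stated against this scale.

*1) Does two-agent planning compete with a centralized controller?*

Yes, as long as $H\le\rho^{-2}/\mathrm{polylog}(1/\rho)$. The required visibility does not depend on the horizon, the density or the number of agents. In the plane, each agent keeps a counter that limits its maneuvers (Theorem 3.1). In three or more dimensions no memory is needed, and groups of three or more may act arbitrarily (Theorem 3.2). This covers the Amalgam Policy of [1] itself.

*2) Can the range of horizons be extended?*

No. For $H\gg\rho^{-2}$, two-agent planning and the Amalgam Policy can both be worse than optimal by an unbounded factor (Theorem 3.3).

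*3) What is the optimal value of the $n$-agent problem?*

Below the threshold, we express it through one-agent and two-agent values (Theorem 3.4). It can therefore be estimated in polynomial time.

### 1.2 Related Work

Three lines of work are relevant.

1) The closest is the theory of Locally Interdependent Multi-Agent MDPs. The framework of [1] has been extended to policies with memory [2], lifelong path finding [3] and fixed teams of bounded size [4]. As in scalable RL on static networks [5], the general bounds come from discounting interactions that cannot happen soon. To push the bounds of [1–3] below the collision cost, one needs $\mathcal V$ of order $H\log(1/\rho)$. Once agents have about one encounter per horizon, such a ball holds at least $1/\rho$ agents at density $\rho$. It is noted in [2] that the exponential dependence on the number of agents remains. Our model is less general than that of [1], but within it we need only constant visibility and groups of two.

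2) Pairwise approximations appear in collision avoidance [6, 7], binary control of particle systems [8], drone planning [9] and coordination graphs [10]. We know of no earlier proof that they approach the centralized optimum when every agent has many encounters. Jackson and Lacker [11] compare distributed and centralized control when individual interactions are weak. Ours are rare and strong.

3) The principle that a dilute system is governed by its two-body problem comes from physics. Examples are the energy of the Bose gas [12, 13] and Lanford's theorem [14], which concerns times of order $1/\rho$. We use the principle but none of these results. Lane formation is familiar from pedestrian dynamics [15]. Among our tools, the coupling is a variant of the Ornstein–Mineka coupling [16]. The accounting is a performance difference argument [17], similar to the Telescoping Lemma of [1]. We also use the speed limit as in the Dependence Time Lemma of [1].

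## 2 Preliminaries

### 2.1 Dilute Navigation MDP

We consider the following subclass of Locally Interdependent Multi-Agent MDPs. Agents $1,\dots,n$ move in $\mathbb Z^d$, $d\ge2$, with the maximum norm $|\cdot|$. Agent $i$ has state $s_i=(x_i,y_i)$ and a finite action set. We write $x_{ij}=x_j-x_i$.

- The internal state $y_i$ is a finite Markov chain with a fixed initial value. It evolves independently of actions, positions and other agents.
- Under action $a_i$, the position moves by a step drawn from $p_i(\cdot\mid y_i,a_i)$ on $\{-1,0,1\}^d$, independently across agents.
- Agent $i$ earns $\bar r_i(y_i,a_i)$. Each pair pays a penalty $U_{ij}(x_{ij},y_i,y_j,a_i,a_j)\in[0,1]$, which is zero when $|x_{ij}|>\mathcal R$.

All of these may differ from agent to agent. We impose three conditions, with $\eta,\Delta>0$.

1. **Noise.** Every step in $\{-1,0,1\}^d$ has probability at least $\eta$ under every action.
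2. **Action gap.** Each $\bar r_i(y,\cdot)$ has a unique maximizer, the *solo action*. Any other action is a *deviation*, and its cost $g_i(y,a)=\max_{a'}\bar r_i(y,a')-\bar r_i(y,a)$ lies in $[\Delta,1]$.
3. **Density.** The initial positions are independent, and $\mathbb P(x_i(0)=z)\le\rho/n$ for all $i$ and $z$.

For example, $y_i$ can encode a schedule of headings and $\bar r_i$ the progress along the current heading. A moving obstacle is an agent with one action. The third condition holds when agents start uniformly in a region of $n/\rho$ sites.

### 2.2 Group Decentralized Policies

As in [1], the *groups* are the connected components of the graph joining agents within distance $\mathcal V$. In a group decentralized policy, each group acts on the states of its own members. The *Amalgam Policy* lets each group act optimally as if no other agents existed.

Call a stationary deterministic group decentralized policy *pair-optimal* if lone agents play their solo actions, and each group of two plays an action whose two-agent optimal $Q$-value is within $\rho$ of the best. Larger groups are unrestricted. The Amalgam Policy is pair-optimal. So is the *Pair Policy*, in which larger groups play solo actions.

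Let $\ell=\log(1/\rho)$ and define
$$N=\lceil H\ell^2\rceil,\quad B=\lceil\ell^7\rceil,\quad \Lambda=\ell B^{2d},\quad T=\lceil\Lambda\ell^3\sqrt N\rceil,\quad W=\lceil\Lambda^2\ell^6\rceil .$$
Divide time into *blocks* of length $T$. A policy is *budgeted* if each agent deviates at most $B$ times per block. In the *budgeted version* of a policy, an agent that has deviated $B$ times plays solo actions until the block ends.

### 2.3 Scalability

The Pair Policy needs two-agent $Q$-values only at distances up to $\mathcal V$. For small $\rho$ and the horizons we consider, $N$ rounds of value iteration give the required accuracy. They involve only relative positions of norm at most $\mathcal V+2N$. For fixed $d$, the work per pair is polynomial in $H$, $\ell$ and the numbers of internal states and actions. It does not depend on $n$.

### 2.4 Objectives

Let $V_i^*$ and $V_{ij}^*$ be the optimal values of one agent and of two agents alone. We measure a policy by its *interaction cost*
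$$J(\pi)=\mathbb E\Big[\sum_iV_i^*(s_i)-V^\pi(s)\Big]=\mathbb E\sum_{t\ge0}\gamma^t\Big[\sum_ig_i+\sum_{i<j}U_{ij}\Big],$$
where $s$ is the random initial state. Let $J^*$ be its minimum over all centralized policies, so that $J(\pi)-J^*=\mathbb E[V^*(s)-V^\pi(s)]$. The policy $\pi^0$ that always plays solo actions has cost $O(n\rho H)$. Our objective is a loss of $o(n\rho H)$.

The two-agent prediction for $J^*$ is
$$\Phi=\sum_{i<j}\mathbb E\,\varphi_{ij}(s_i,s_j),\qquad \varphi_{ij}=V_i^*+V_j^*-V_{ij}^*.$$

## 3 Main Results

There are constants $\kappa=\kappa(d)$ and $\mathcal V_0=\mathcal V_0(d,\eta,\Delta,\mathcal R)$ for which the following holds. Fix $\mathcal V\ge\mathcal V_0$, and let $\rho$ be small enough in terms of $d,\eta,\Delta,\mathcal R,\mathcal V$. Constants $C,c>0$ depend only on these five quantities. Put
$$\varepsilon=\rho\sqrt H\,\log^\kappa(1/\rho).$$
All proofs are in Appendix A.

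### 3.1 Two Upper Bounds

**Theorem 3.1.** *Let $d\ge2$ and $\varepsilon\le1$. For every $n$, the budgeted version $\pi$ of any pair-optimal policy satisfies*
$$\mathbb E[V^*(s)-V^\pi(s)]\le\varepsilon\,n\rho H.$$

In three or more dimensions, clusters of agents disperse on their own, and the budget can be removed.

**Theorem 3.2.** *Let $d\ge3$ and $\varepsilon\le1$. The same bound holds for every pair-optimal policy, including the Pair Policy and the Amalgam Policy.*

### 3.2 Lower Bound

**Theorem 3.3.** *Let $d\ge2$ and $\rho^{-2}\le H\le\rho^{-3}$. For all large even $n$, there is an instance with $\eta=3^{-d}/2$, $\Delta=1$ and $\mathcal R=0$ in which $\Phi$ and the costs of the Pair and Amalgam Policies are all at least $c\,n\rho H$, while*
$$J^*\le C(\rho^2H)^{-1/3}\,n\rho H.$$

The better policy sorts the agents into lanes and observes no other agent. The obstruction is therefore one of planning: changing lanes never pays for itself against a single partner.

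### 3.3 Performance of Two-Agent Planning

**Theorem 3.4.** *Let $d\ge2$ and $\varepsilon\le1$. Then $|J^*-\Phi|\le\varepsilon n\rho H$. Equivalently,*
$$\Big|\,\mathbb E\Big[V^*-\sum_iV_i^*-\sum_{i<j}\big(V_{ij}^*-V_i^*-V_j^*\big)\Big]\Big|\le\varepsilon\,n\rho H.$$

When collisions really occur at rate of order $\rho$, the guarantee is multiplicative.

**Corollary 3.5.** *Suppose $J(\pi^0)\ge\theta n\rho H$ with $\theta\in(0,1]$, and $\varepsilon\le c\theta$. Then the policies of Theorems 3.1 and 3.2 satisfy $J(\pi)\le(1+C\varepsilon/\theta)J^*$.*

## 4 Proof Summary

A deviation shifts an agent by $O(1)$. After $t$ steps, noise has erased the shift except with probability about $t^{-1/2}$. So a deviation changes the agent's future collisions with strangers by about $\rho\sum_t\gamma^tt^{-1/2}\approx\rho\sqrt H$. This explains the threshold. The difficulty is that a controller could gather agents into dense regions, or deviate only at unusually favorable moments. We exclude this in three steps.

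We realize each step as a function of $y_i(t)$, $a_i(t)$ and an independent noise variable $\omega_i(t)$. Let $\mathcal F_t$ be generated by the initial positions, the internal states through time $t$, and the noise before $t$. Policies may use all of $\mathcal F_t$, which does not improve any optimal value. Let $\mathcal G_i$ be generated by $x_i(0)$, all noise of agent $i$, and all internal states at all times.

The notation $\tilde O$ hides a factor $C\ell^a$, where $a$ depends only on $d$. A quantity is *negligible* if it is at most $\rho^{-C}e^{-c\ell^2}$. We write $\mathcal E=n\rho^2H^{3/2}$. It suffices to prove the upper bounds with error $\tilde O(\mathcal E)$ and then take $\kappa$ large. Outside the proof of Theorem 3.3 we assume $\varepsilon\le1$, so $H\le\rho^{-2}$ and $\Lambda^2\rho T\le1/\ell$.

### 4.1 Step 1: Two-Agent Lemma

The function $\varphi_{ij}$ is the optimal interaction cost of the pair alone. It depends on $x=x_{ij}$ and $y=(y_i,y_j)$. Let $\varphi^0_{ij}$ be the pair's cost under solo actions. Write $P_a$ for the pair's transition operator under the joint action $a$, and $P_0$ for that under solo actions. The Bellman slack
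$$A_{ij}=g_i+g_j+U_{ij}+\gamma P_a\varphi_{ij}-\varphi_{ij}$$
is nonnegative, and it vanishes at optimal actions.

**Lemma 4.1 (Two-Agent Lemma).** *There are $\mathcal V_0>\mathcal R$, independent of $\gamma$, and $G=C\log(eH)\ge1$ such that:*

*(a) $c\varphi_{ij}^0\le\varphi_{ij}\le\varphi_{ij}^0\le G$.*

*(b) Solo actions are optimal for the pair whenever $|x|>\mathcal V_0$.*

*(c) The influence $I_{ij}=\max_a|P_a\varphi_{ij}-P_0\varphi_{ij}|$ satisfies $\sum_xI_{ij}(x,y)\le CG\sqrt H$ for all $y$.*

### 4.2 Step 2: Performance of Budgeted Policies

Even with full information, a budgeted policy cannot raise the density by more than a polylogarithmic factor.

**Lemma 4.2 (Density Lemma).** *Fix a budgeted policy and an agent $i$.*

*(a) For any set $S$ of other agents, times $t_j\le N$, and $\mathcal G_i$-measurable functions $f_j\ge0$ on $\mathbb Z^d$,*
$$\mathbb E\Big[\prod_{j\in S}f_j(x_{ij}(t_j))\,\Big|\,\mathcal G_i\Big]\le\prod_{j\in S}\frac{\Lambda\rho}{n}\|f_j\|_1.$$

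*(b) For $j\ne i$ and $s<t\le N$, there is a $\mathcal G_i$-measurable function $v\ge0$ with $\|v\|_1\le\Lambda$ and $\|v\|_\infty\le\Lambda\min(t-s,T)^{-d/2}$ such that, for all $z$,*
$$\mathbb P(x_{ij}(t)=z\mid\mathcal F_s\vee\mathcal G_i)\le v(x_{ij}(s)-z).$$

This lets us evaluate a budgeted policy pair by pair. For use in Step 3, we allow pairs to be removed from the account. Let $\mathcal L_0\supseteq\mathcal L_1\supseteq\cdots$ be sets of *live* pairs, where $\mathcal L_0$ contains all pairs and $\mathcal L_{t+1}$ is $\mathcal F_t$-measurable. The *live cost* is
$$J^\circ=\mathbb E\sum_{t<N}\gamma^t\Big[\sum_ig_i+\sum_{\{i,j\}\in\mathcal L_t}U_{ij}\Big].$$
A pair is *$w$-isolated* if it would form a group under visibility $w$.

**Lemma 4.3 (Accounting Lemma).** *Let $\mathcal V_0\le w\le W$. Suppose a budgeted policy lets an agent deviate only when it has a live partner within distance $w$. Then*
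$$J^\circ=\Phi+\mathbb E\sum_{t<N}\gamma^t\sum_{\substack{\{i,j\}\in\mathcal L_t\\ w\text{-isolated}}}A_{ij}(t)\;-\;\mathbb E\sum_{t<N}\gamma^{t+1}\sum_{\mathcal L_t\setminus\mathcal L_{t+1}}\varphi_{ij}(t+1)\;\pm\;\tilde O(\mathcal E).$$

Applied with all pairs live, this will show that the policies of Theorem 3.1 cost at most $\Phi+\tilde O(\mathcal E)$.

### 4.3 Step 3: Taming Lemma

The centralized optimum need not be budgeted. We run a budgeted copy beside it that skips some deviations, and we couple the noise so that the copies drift back together. A deviation skipped far from other agents saves at least $\Delta$, which exceeds the expected cost of the extra collisions it causes.

**Lemma 4.4 (Taming Lemma).** *There are a budgeted policy and live sets for which*
$$\Phi-\tilde O(\mathcal E)\le J^\circ\le J^*+\tilde O(\mathcal E).$$

## 5 Conclusion and Future Works

For dilute noisy agents in open space, two-agent planning with constant visibility attains the centralized optimum to leading order. It does so until nearly the horizon $\rho^{-2}$, where collective organization starts to pay.

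The results are asymptotic in $\rho$, and we have not optimized the large logarithmic factors. The model excludes walls, position-dependent rewards, controlled internal states, ties between solo actions and positive interdependent rewards. We do not know whether the budget is needed in the plane. It would also be interesting to know whether a routing layer combined with pairwise avoidance is near-optimal beyond the threshold.

## A Proofs

### A.1 Basic Tools

**Speed limit.** Two agents within distance $r$ at time $t$ started within distance $r+2t$. The expected number of pairs starting within distance $r$ is at most $n\rho(2r+1)^d$. Hence, for $H\le\rho^{-3}$ and any policy, the expected discounted cost from time $N$ onward is $n$ times a negligible quantity.

Write $\mathbf e_h$ for the unit vectors, and let $\|\nabla f\|_p=\sum_h\|f(\cdot+\mathbf e_h)-f\|_p$.

**Lemma A.1 (Smoothing).** *Let $\mu$ be the law of a sum of independent vectors in $\mathbb Z^d$, of which $t$ give mass at least $\eta$ to every point of $\{-1,0,1\}^d$. Then*
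$$\|\mu\|_\infty\le C(t+1)^{-d/2},\quad\|\nabla\mu\|_1\le C(t+1)^{-1/2},\quad\|\nabla\mu\|_\infty\le C(t+1)^{-(d+1)/2}.$$

*Proof.* Each of the $t$ vectors is uniform on the cube with probability $3^d\eta$. Given that $m$ of them are uniform, the law is a mixture of translates of a product of $d$ symmetric unimodal laws. Each factor has largest atom at most $C(m+1)^{-1/2}$. A unimodal law differs from its unit shift, in $\ell^1$, by twice its largest atom. Averaging over the binomial variable $m$ gives the first two bounds. For the third, split the sum into halves and apply one bound to each. ∎

**Coupling.** With probability $\eta$, let $\omega_i(t)$ be a uniformly chosen *mark* $(h,\beta)\in\{1,\dots,d\}\times\{0,1\}$. The step is then $\beta\mathbf e_h$, whatever the action. Otherwise $\omega_i(t)$ is a uniform variable used to sample the remaining part of $p_i$. The noise condition makes this possible.

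Consider two copies of the system, a *leader* and a *follower*, with the same internal states. Let $D_i$ be the leader's position of agent $i$ minus the follower's. The follower uses the noise $\omega_i$. The leader uses the same noise, except that a mark $(h,\beta)$ becomes $(h,1-\beta)$ when coordinate $h$ of $D_i$ is nonzero. This preserves the conditional law of the noise. Say that $i$ *skips* at time $s$ if its two copies take different actions.

**Lemma A.2.** *There are events $E_i^0(t)$ and $E_i(s,t)$ such that*
$$\mathbf 1\{D_i(t)\ne0\}\le\mathbf 1_{E_i^0(t)}+\sum_{s<t}\mathbf 1\{i\text{ skips at }s\}\,\mathbf 1_{E_i(s,t)}.$$
*Here $\mathbb P(E^0_i(t))\le C|D_i(0)|(t+1)^{-1/2}$. Also $E_i(s,t)\in\mathcal F_s\vee\mathcal G_i$ and $\mathbb P(E_i(s,t)\mid\mathcal F_s)\le C(t-s)^{-1/2}$.*

*Proof.* Let $S_h(u)$ be the sum of $1-2\beta$ over the marks $(h,\beta)$ of agent $i$ before time $u$. This is a lazy symmetric walk. In the absence of skips, $D_{i,h}$ follows its increments until it hits zero, and then stays there.

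Let $\chi_s$ indicate that, for some $h$, the path $D_{i,h}(s)+S_h(u)-S_h(s)$ avoids zero for all $u\in[s,t]$. Then $\chi_t=\mathbf 1\{D_i(t)\ne0\}$. Set $E^0_i(t)=\{\chi_0=1\}$.

We have $\chi_{s+1}=\chi_s$ unless $i$ skips at an unmarked time $s$. In that case $D_i$ jumps by at most $2$. If $\chi$ increases, then for some $h$ the range of $S_h(u)-S_h(s+1)$ on $[s+1,t]$ contains $-D_{i,h}(s)$ but not $-D_{i,h}(s+1)$. This range is an integer interval, so one of its endpoints is within $2$ of $-D_{i,h}(s)$. Let $E_i(s,t)$ be the event that such an endpoint exists for some $h$.

By the reflection principle, every atom of the maximum or minimum of an $m$-step lazy walk is at most $C(m+1)^{-1/2}$. This gives both probability bounds. Summing the increments of $\chi$ gives the inequality. ∎

### A.2 Step 1

**Proof of Lemma 4.1.** We omit the indices $ij$. No constant in this proof depends on $\mathcal V$.

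(a) Conditional on the internal states, $t$ solo steps act by convolution with a law covered by Lemma A.1. Since $U$ has bounded support and $d\ge2$,
$$\varphi^0\le C\sum_t\frac{\gamma^t}{t+1}\le G,\qquad \|\nabla\varphi^0(\cdot,y)\|_\infty\le C\sup U.\tag{1}$$
Every deviation costs at least $\Delta$, so for every action $a$,
$$\varphi^0\le U+C\,\mathbf 1\{a\text{ is not solo}\}+\gamma P_a\varphi^0\le C'(g_i+g_j+U)+\gamma P_a\varphi^0.$$
Iterating along an optimal policy gives $\varphi^0\le C'\varphi$. The bound $\varphi\le\varphi^0$ is immediate.

(b) Let $|x-x'|\le4$ and $|x'|\ge r$, with $r$ large. Start a leader pair at relative position $x$ and let it act optimally. Start a follower pair at $x'$, with agent $i$ in the same place. The follower plays solo actions until the first time $\tau$ at which $D_i=D_j=0$, and copies the leader afterward.

Let $\nu(t)$ be the expected number of skips before $t$. Let $\nu_\gamma$ be the expected discounted number of all skips, so $\gamma^t\nu(t)\le\nu_\gamma$. By Lemma A.2,
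$$\mathbb P(\tau>t)\le\frac1{t+1}\sum_{u\le t}\mathbb P(\tau>u)\le C(t+1)^{-1/2}(1+\nu(t)).$$
Condition at time $\lfloor t/2\rfloor$ and apply Lemma A.1 to the later solo steps. The probability that $t<\tau$ and the follower pair is within distance $\mathcal R$ at time $t$ is then at most $Ct^{-3/2}(1+\nu(t))$. It is zero for $t<(r-\mathcal R)/2$.

The leader pays at least $\Delta$ for each skip, and the two costs agree from time $\tau$ onward. Therefore
$$\varphi(x',y)-\varphi(x,y)\le Cr^{-1/2}(1+\nu_\gamma)-\Delta\nu_\gamma\le Cr^{-1/2}$$
once $r$ exceeds a constant. All possible next positions lie within distance $4$ of each other, so $I(x,y)<\Delta$ for $|x|$ larger than a constant $\mathcal V_0>\mathcal R$. No deviation is profitable there.

(c) By (b), $q=\varphi-\gamma P_0\varphi$ vanishes for $|x|>\mathcal V_0$. Also $|q|\le G$ and $\varphi=\sum_t\gamma^tP_0^tq$. Lemma A.1 gives
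$$\|\nabla\varphi(\cdot,y)\|_1\le CG\sum_t\gamma^t(t+1)^{-1/2}\le CG\sqrt H.$$
Finally, $\sum_xI(x,y)\le C\max_{y'}\|\nabla\varphi(\cdot,y')\|_1$. ∎

### A.3 Step 2

**Proof of Lemma 4.2.** Fix $s\le t$ and $j$, and let $m=\lfloor(t-s)/T\rfloor$. Split $[s,t)$ into intervals $0,\dots,m$. The first $m$ have length $T$, and the last may be empty. Let $\zeta_j(u)$ be the step that agent $j$ would take at time $u$ under its solo action.

An interval meets at most two blocks. Across it, $x_{ij}$ therefore changes by $\sum_u(\zeta_j(u)-\zeta_i(u))$ plus a vector of norm at most $8B$. Summing over interval $q$, define
$$K_qf(x)=\mathbb E\Big[f\Big(x+\sum_u(\zeta_j(u)-\zeta_i(u))\Big)\,\Big|\,\mathcal G_i\Big],\qquad Mf(x)=\max_{|z|\le8B}f(x+z).$$
Put $v_{m+1}=\mathbf 1_{\{0\}}$ and $v_q=K_qMv_{q+1}$.

Consider the sequence $v_q(x_{ij}(s+qT)-z)$ for $q\le m$, continued by the constant value $\mathbf 1\{x_{ij}(t)=z\}$. Each term is bounded by a function of the past and of agent $j$'s new noise, and the mean of that function given $\mathcal F_{s+qT}\vee\mathcal G_i$ is the preceding term. The new noises of different agents are conditionally independent. So the product of these sequences over $j\in S$, with a common $s$, is a supermartingale, and
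$$\mathbb P\big(x_{ij}(t_j)=z_j\ \forall j\in S\mid\mathcal F_s\vee\mathcal G_i\big)\le\prod_{j\in S}v^{(j)}_0(x_{ij}(s)-z_j).\tag{2}$$

It remains to bound $v_0$. Let $b=(16B+1)^d$. For $f\ge0$,
$$\|Mf\|_1\le b\|f\|_1,\qquad\|Mf-f\|_1\le CBb\|\nabla f\|_1.$$
In particular $\|v_m\|_1=b$ and $\|Mv_m\|_1\le b^2$. Apply Lemma A.1 to $v_0$ if $m=0$, and to $v_{m-1}$ otherwise. Since $K_q$ and $M$ do not increase the supremum, we get $\|v_0\|_\infty\le Cb^2\min(t-s,T)^{-d/2}$ for $t>s$.

For the $\ell^1$ bound we may assume $m\ge1$. Let $h_q=Mv_q-v_q$ and $\Sigma=\sum_{0<q<m}\|h_q\|_1$. For $q<m$,
$$v_q=K_q\cdots K_{m-1}Mv_m+\sum_{q<r<m}K_q\cdots K_{r-1}h_r.$$
Lemma A.1 gives $\|\nabla K_q\cdots K_{r-1}f\|_1\le C((r-q)T)^{-1/2}\|f\|_1$. Summing over $q$ and using $m\le N/T$, we obtain
$$\Sigma\le CBb\frac{\sqrt N}{T}(b^2+\Sigma)\le\tfrac12(b^2+\Sigma).$$
Thus $\|v_0\|_1\le b^2+\Sigma\le2b^2$. Since $Cb^2\le\Lambda$, part (b) follows. For (a), take $s=0$ in (2), average over the independent positions $x_j(0)$, and sum against the $f_j$. ∎

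Let $X(t)$ count the ordered triples of distinct agents $(i,j,k)$ such that $|x_{ij}(t)|\le W$, and $|x_{ik}(u)|\le W$ for some $u\le t$ in the block of $t$. For a budgeted policy and $t<N$, Lemma 4.2(a) gives
$$\mathbb EX(t)\le nT\big(\Lambda\rho(2W+1)^d\big)^2=\tilde O(n\rho^2\sqrt H).\tag{3}$$
A charge of $\tilde O(1)$ per triple and time step therefore has expected discounted total $\tilde O(\mathcal E)$.

**Proof of Lemma 4.3.** Telescope $\gamma^t\sum_{\mathcal L_t}\varphi_{ij}(t)$. Its initial mean is $\Phi$. Its final mean is at most the cost of playing solo actions from time $N$ onward, which is $n$ times a negligible quantity. Removing pairs produces the negative term in the lemma. What remains at time $t$ is
$$\sum_ig_i+\sum_{\mathcal L_t}\big(U_{ij}+\gamma P_a\varphi_{ij}-\varphi_{ij}\big).$$
There are three kinds of live pairs.

- A $w$-isolated pair, together with $g_i+g_j$, contributes $A_{ij}$.
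- At most $X(t)$ other pairs are within distance $w$, and they include all remaining deviating agents. These terms total at most $(G+3)X(t)$ in absolute value.
- A pair at distance greater than $w$ contributes $\gamma(P_a-P_0)\varphi_{ij}$, by Lemma 4.1(b). This vanishes unless a member, say $i$, deviates. In that case some $k\ne j$ is within distance $W$ of $i$.

By Lemmas 4.2(a) and 4.1(c), the third kind contributes at most
$$\sum_{i,j,k}\mathbb E\big[\mathbf 1\{|x_{ik}|\le W\}I_{ij}\big]\le n(\Lambda\rho)^2(2W+1)^d\,CG\sqrt H=\tilde O(n\rho^2\sqrt H)$$
in expected absolute value. Summing over time and using (3) finishes the proof. ∎

Say that a pair *overspends* in a block if its members together deviate at least $B$ times in an initial segment of the block, before time $N$, over which $\sum_tA_{ij}(t)\le G$.

**Lemma A.3.** *Under any policy, the expected number of overspending events among pairs that come within distance $W$ before time $N$ is $n$ times a negligible quantity.*

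*Proof.* Fix a pair and a block. Let $\sigma$ be the first time the running sum of $A_{ij}$ exceeds $G$, capped at the end of the block and at $N$. By the definition of $A_{ij}$,
$$g_i+g_j\le A_{ij}(t)+\varphi_{ij}(t)-\mathbb E[\varphi_{ij}(t+1)\mid\mathcal F_t]+G/H.$$
From any stopping time in the block, the conditional expected number of further deviations strictly before $\sigma$ is therefore at most $(2G+GN/H)/\Delta\le C\ell^3$. By Markov's inequality, each further batch of $2C\ell^3$ deviations has conditional probability at most $1/2$. Since $B\ge\ell^7$, overspending has probability at most $e^{-\ell^2}$ given $\mathcal F_0$. Sum over blocks and over pairs starting within distance $2N+W$. ∎

**Lemma A.4.** *The budgeted version $\pi$ of a pair-optimal policy satisfies $J(\pi)\le\Phi+\tilde O(\mathcal E)$.*

*Proof.* Apply Lemma 4.3 with $w=\mathcal V$ and all pairs live. The expected number of isolated pairs at each time is at most $Cn\Lambda\rho$. Those whose members both have budget left satisfy $A_{ij}\le\rho$, so they contribute $\tilde O(n\rho^2H)$.

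Any other isolated pair has $A_{ij}\le G+3$. If a third agent has come within distance $\mathcal V$ of a member during the current block, the pair is counted by $X(t)$. Otherwise $A_{ij}\le\rho$ at every step until the first budget ran out; here we use Lemma 4.1(b) for the steps when the two agents were apart. Since $\rho T\le G$, the pair has overspent. Now use (3), Lemma A.3 and the bound on costs after time $N$. ∎

### A.4 Step 3

**Proof of Lemma 4.4.** Let the leader run an optimal centralized policy, and start the follower in the same state. All distances and budgets below refer to the follower.

Follower agent $i$ copies the leader's action if it has budget left and has a live partner within distance $W$. Otherwise it plays its solo action. When it makes its $B$-th deviation of a block, every live pair $\{i,j\}$ currently within distance $W$ is permanently removed. This policy satisfies the hypothesis of Lemma 4.3 with $w=W$.

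*The first inequality.* Each removal subtracts at most $\gamma^{t+1}G$. Consider a pair removed at time $t$. If a third agent has come within distance $W$ of a member during this block, the pair is counted by $X(t)$.

Otherwise, at every step of the block so far, the pair was either live and $W$-isolated, or apart with $A_{ij}=0$. So either it has overspent, or its own slack terms in Lemma 4.3 total more than $\gamma^tG$ and pay for the removal. Each pair is removed at most once. By (3) and Lemma A.3, $J^\circ\ge\Phi-\tilde O(\mathcal E)$.

*The second inequality.* Each skip saves the follower at least $\Delta$. The two copies of a pair pay the same penalty unless a member is skipping or has $D\neq0$. Since $D_i(0)=0$, Lemma A.2 gives
$$J^\circ-J^*\le\sum_i\sum_{s<N}\gamma^s\,\mathbb E\big[\mathbf 1\{i\text{ skips at }s\}\,(Y_i(s)+Z_i(s)-\Delta)\big].\tag{4}$$
Here $Y_i(s)$ counts the live partners of $i$ within distance $\mathcal R$ at time $s$, and
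$$Z_i(s)=\sum_{s<t<N}\mathbf 1_{E_i(s,t)}\,\#\{j:\{i,j\}\in\mathcal L_s,\ |x_{ij}(t)|\le\mathcal R\}.$$

We bound $Z_i(s)$ in a way that does not depend on when the leader chooses to deviate. Fix $s<t$. By Lemma 4.2(b), the expected number of agents within distance $\mathcal R$ of $i$ at time $t$, given $\mathcal F_s\vee\mathcal G_i$, is at most $F=\sum_{j\ne i}f_j(x_{ij}(s))$. The $f_j$ are $\mathcal G_i$-measurable, with
$$\|f_j\|_1\le C\Lambda,\qquad\|f_j\|_\infty\le\alpha:=C\Lambda/\min(t-s,T).$$
Use $e^{f_j/\alpha}\le1+2f_j/\alpha$, expand the product over $j$, and apply Lemma 4.2(a). This gives $\mathbb Ee^{F/\alpha}\le e^{C\Lambda^2\rho/\alpha}$, and hence
$$\mathbb E\big(F-C\Lambda^2\rho-\alpha\ell^2\big)_+\le\alpha e^{-\ell^2}.$$

Let $Q\in\mathcal F_s$ be any event. By Lemma A.2, the term of $\mathbf 1_QZ_i(s)$ at time $t$ has mean at most $C(t-s)^{-1/2}(\Lambda^2\rho+\alpha\ell^2)\mathbb P(Q)$, plus a negligible quantity. Up to a negligible quantity, the terms with $t-s\ge r$ thus total at most
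$$C\Big(\Lambda^2\rho\sqrt N+\frac{\Lambda\ell^2\sqrt N}{T}+\frac{\Lambda\ell^2}{\sqrt r}\Big)\mathbb P(Q)\le C\Big(\frac1\ell+\frac{\Lambda\ell^2}{\sqrt r}\Big)\mathbb P(Q).\tag{5}$$
There are two kinds of skips.

- Suppose $i$ has no live partner within distance $W$. Then $Y_i(s)=0$, and the speed limit lets us take $r=(W-\mathcal R)/2$. The coefficient in (5) is at most $C/\ell\le\Delta$. These skips contribute at most $n$ times a negligible quantity to (4).
- Suppose $i$ has a live partner $j$ within distance $W$. Then its budget has run out. At its last deviation it had a live partner $k$ within distance $W$, and that pair was removed, so $k\ne j$. Every such $(i,j)$ therefore gives a triple counted by $X(s)$. By (5) with $r=1$ and (3), these skips contribute $\tilde O(\mathcal E)$, including their $Y_i(s)$ terms. ∎

**Proofs of Theorems 3.1 and 3.4 and Corollary 3.5.** Lemmas 4.4 and A.4 give
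$$\Phi-\tilde O(\mathcal E)\le J^*\le J(\pi)\le\Phi+\tilde O(\mathcal E),$$
which proves both theorems. Under the hypotheses of the corollary, Lemma 4.1(a) gives $\Phi\ge cJ(\pi^0)$, so $J^*\ge c'\theta n\rho H$. Divide the bounds of Theorems 3.1 and 3.2 by this quantity. ∎

### A.5 Removing the Budget

Put $L=120d$. Run a stationary deterministic group decentralized policy $\pi$ and another policy $\pi'$ with the same initial state, internal states and noise. Call agent $i$ *bad* at time $t$ if, in the run of $\pi'$, its group has more than $L$ members or its action differs from what $\pi$ prescribes there.

**Lemma A.5.** *Let $H\le\rho^{-3}$. If each agent is bad at each time $t<N$ with probability at most $\rho^{50d}$, then $|J(\pi)-J(\pi')|\le n\rho^2$.*

*Proof.* Let $r=(L+1)\mathcal V+2N$. We claim that if no agent starting within distance $tr$ of $i$ is bad before time $t$, then the two runs agree on the positions of $i$ through time $t$ and on its actions before $t$.

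For the induction step from $t$ to $t+1$, all agents starting within distance $r$ of $i$ have the same positions at time $t$ in both runs. They include every agent within distance $(L+1)\mathcal V$ of $i$ at that time, in either run. Since $i$ is not bad, it has the same group and the same action in both runs. This proves the claim.

Let $Q_k$ count the agents starting within distance $(N+1)r$ of $k$, including $k$. By the claim, the costs before time $N$ differ by at most $N\sum_kQ_k^2\,\mathbf 1\{k\text{ is bad before }N\}$. Independence of the initial positions gives $\mathbb EQ_k^4\le CN^{8d}$. By Cauchy–Schwarz and $N\le\rho^{-4}$, the expected difference is at most $CnN^{4d+2}\rho^{25d}\le Cn\rho^{5d}$. Later costs are $n$ times a negligible quantity. ∎

**Proof of Theorem 3.2.** Let $\pi'$ be the budgeted version of $\pi$. By Lemmas 4.4, A.4 and A.5, it suffices to show that bad agents are rare. An agent is bad only if its group is large or its budget has run out. Fix $i$, and divide each block into *windows* of length $T'=\lceil\rho^{-1/(4d)}\rceil$, the last possibly shorter. We consider only times before $N$.

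*Clusters are small.* At the start of a window, join agents within distance $\mathcal V+2T'$, and let $S$ be the component of $i$. No member of $S$ sees an outside agent during the window. If $|S|>L$, then $L$ other agents lie within distance $L(\mathcal V+2T')$ of $i$. By Lemma 4.2(a), this has probability at most $(C\Lambda\rho T'^d)^L\le\rho^{60d}$.

*Small clusters disperse.* Suppose $|S|\le L$, and let $r$ be a large constant. From any stopping time, order the members by first coordinate. For $q=1,\dots,|S|-1$ in turn, let the first $q$ members move by $-\mathbf e_1$ for $r$ steps while the others stay. Whatever the actions, this happens with probability at least $\eta^{L^2r}$, and it leaves all pairwise distances at least $r$.

Since $d\ge3$, Lemma A.1 shows that solo steps then bring two members within distance $\mathcal V$ with probability at most $CL^2\sum_{t\ge(r-\mathcal V)/2}t^{-3/2}\le1/2$. If they do not, the members stay alone and play solo actions for the rest of the window. Each attempt to disperse thus takes a bounded number of steps and succeeds with constant probability. Starting a new attempt at the next deviation after each failure, we see that $i$ deviates more than $\ell^2$ times in the window with negligible probability.

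*Few windows contain a meeting.* By Lemma 4.2(a), agent $i$ comes within distance $\mathcal V$ of more than $\ell^2$ distinct agents in a block with probability at most $(C\Lambda\rho T)^{\ell^2}$, which is negligible.

Now fix $j$. From the end of any window, Lemma 4.2(b) bounds the conditional probability that $i$ and $j$ meet at least $T'$ steps later in the same block by $C\Lambda/\sqrt{T'}\le1/e$. So every two further windows containing a meeting cost a factor $1/e$. The pair therefore meets in more than $3\ell^2$ windows of the block with negligible probability, given $\mathcal F_0$. We may sum this over all $j$ starting within distance $2N+\mathcal V$ of $i$.

Outside these events, $i$ deviates at most $3\ell^6<B$ times per block and never belongs to a large group. The events have total probability at most $N\rho^{60d}$ plus a negligible quantity, which is less than $\rho^{50d}$. ∎

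### A.6 Lower Bound

**Proof of Theorem 3.3.** Half the agents are red and half are blue, and there are no internal states. An agent takes its commanded step with probability $1/2$, and a uniform step in $\{-1,0,1\}^d$ otherwise. The solo command is $\mathbf e_2$ for red and $-\mathbf e_2$ for blue. The commands $\pm\mathbf e_1$ cost $1$. A red and a blue agent on the same site pay a small constant $u$. Initial positions are uniform in a box of side $b=\lceil(n/\rho)^{1/d}\rceil$, with $n$ so large that $b\ge8H$.

*Small groups never deviate.* For at most $L$ agents alone, the cost of solo play is $\sum\varphi^0_{ij}$. By (1), a joint action with $m$ deviations changes its expected next value by at most $CuLm$. Choose $u$ so that this is at most $m/2$. Solo play is then optimal, and every other action has slack at least $1/2$.

Hence the Pair Policy equals $\pi^0$, and $\Phi=J(\pi^0)$. Under $\pi^0$ the agents are independent, so a given agent's group has more than $L$ members with probability at most $(C\rho)^L$. By Lemma A.5 with $\pi'=\pi^0$, the Amalgam Policy costs at least $J(\pi^0)-n\rho^2$.

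For $t\le H$, each agent has probability exactly $b^{-d}$ of occupying each of at least $(b/2)^d$ common interior sites. Each red–blue pair thus collides with probability at least $(2b)^{-d}\ge c\rho/n$. This gives $J(\pi^0)\ge c\,n\rho H$.

*Lanes are cheaper.* Let $w=\lceil(H/\rho)^{1/3}\rceil\ge1/\rho$. In the first coordinate, place red lane centers at $2w\mathbb Z$ and blue lane centers at $w+2w\mathbb Z$. Each agent picks the nearest center of its color at time $0$, breaking ties to the left. Let $\xi(t)$ be its offset from that center, so $|\xi(0)|\le w$. The agent steers toward the center exactly when $|\xi|>w/4$.

The conditional mean increment of $\xi^2$ is at most $1-(w/4)\mathbf 1\{\text{steering}\}$. So the expected discounted steering cost per agent is at most $4(w^2+H)/w$.

For a small absolute constant $\alpha>0$, steering multiplies the mean of $e^{\alpha|\xi|}$ by at most $e^{-\alpha/4}$. Therefore
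$$\mathbb Ee^{\alpha|\xi(t)|}\le e^{\alpha w-\alpha t/4}+Ce^{\alpha w/4},$$
and $\mathbb P(|\xi(t)|\ge w/2)\le Ce^{-\alpha w/4}$ for $t\ge3w$.

A red–blue collision requires one of the two agents to have $|\xi|\ge w/2$. The agents are independent. The law of an agent's displacement depends on its start only through the first coordinate modulo $2w$, so it occupies any site with probability at most $2w\rho/n$. Consequently,
$$\frac{J^*}n\le\frac{4(w^2+H)}w+2w\rho\big(3w+CHe^{-\alpha w/4}\big).$$
Since $w\le\rho w^2\le8H/w$, the right side is at most $CH/w\le C(\rho^2H)^{-1/3}\rho H$. ∎
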